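\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,mathtools,amssymb}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dom}{dom}

\title[Sharp Bounds for PinT Oseen Control]{Sharp Worst-Case Bounds for Parallel-in-Time Oseen Control with Shifted Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diagonalization-based solvers for instationary flow control reduce the all-at-once optimality system to rounds of independent stationary solves. For the Stokes problem, one round is enough. We determine how many are needed for the Oseen problem with a time-independent wind. We consider linear-span methods that use arbitrarily many exact shifted forward and adjoint solves per round, and a bounded number of successive matrix--vector products between rounds. Over all spatial matrices with positive semi-definite symmetric part, the best worst-case relative residual after $k$ rounds, in a scaled mass-weighted norm, is exactly $\sin\vartheta\,\tan^{k-1}(\vartheta/2)$. The number $\tan\vartheta$ is obtained from two Riccati equations for the time-stepping matrix. For backward Euler with horizon $T$ and regularization parameter $\beta$, it is at most $\tanh(T/(2\sqrt\beta))$ and tends to this value as the timestep vanishes. For the block circulant approximation it equals $1$. An explicit preconditioner attains the bound. For methods with bounded size and coefficients, shifts in a compact subset of the open right half-plane, and no additional products, the worst case is approached by Taylor--Hood discretizations with a smooth two-vortex wind, at large amplitude and small viscosity.
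\end{abstract}

\maketitle

\section{Introduction}
The optimal control of an instationary flow leads to a large linear system that couples an equation running forward in time with one running backward. Diagonalization-based preconditioners split such systems into stationary problems that can be treated concurrently, see e.g., \cite{WZ,BSM,Garai}. Heinzelreiter and Pearson \cite{HP} developed this approach for Stokes and Oseen control. In the Stokes case they simplify each stationary problem by a transformation from \cite{KSZ}, which needs a symmetric spatial operator. In the Oseen case they use three nested iterations instead. The innermost one, an Uzawa method, alternates between shifted forward and adjoint convection--diffusion solves. These alternations remain sequential however many processors are available.

Several other preconditioners are built from the same two kinds of solves. The matching strategy \cite{PW12,PW13} and the PRESB preconditioner \cite{Ax} give eigenvalues in $[1/2,1]$, and the rotated block-diagonal preconditioner \cite{BL} gives eigenvalues on the segment $1+\iu[-1,1]$. With polynomial acceleration, each leads to the convergence factor $\sqrt2-1$ per sequential solve. Parallel-in-time versions with parameter-independent rates are available for parabolic control \cite{LW,HFL}. All of these results are upper bounds. They leave open whether many complex shifts in parallel, a better transform in time, or additional cheap matrix--vector products could remove most of the sequential work.

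In this work, we answer this question for methods that form linear combinations of the results of exact shifted solves, with a bounded number of successive products between rounds. The worst case is taken over all spatial matrices with positive semi-definite symmetric part, which is the hypothesis behind the matching bound used in \cite{HP}. For every time-stepping matrix, we show that the optimal relative residual after $k\ge1$ rounds, in the norm of Section~\ref{sec:system}, equals
\begin{equation}\label{eq:rho}
\rho_k(\sigma)=\frac{\sigma}{\sqrt{1+\sigma^2}}\left(\frac{\sigma}{1+\sqrt{1+\sigma^2}}\right)^{k-1},
\end{equation}
where $\sigma=\tan\vartheta$ is determined by two Riccati equations in time. For the all-at-once system of \cite{HP} we find $\sigma\le\tanh(T/(2\sqrt\beta))$, with equality in the limit of small timesteps. Thus $\sqrt2-1$ can be beaten on every finite horizon, by an amount that we identify exactly. For the block circulant approximation we find $\sigma=1$, so in this sense the preconditioner is harder to invert than the original system. For a narrower class of methods, which contains the Uzawa iteration and our optimal method, we also show that finite element Oseen problems come arbitrarily close to the worst case. We are not aware of earlier published results of this kind for all-at-once control systems.

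Three ideas are borrowed from other fields. The quantity $(1+\sigma^2)^{-1/2}$ is the optimal stability margin of Glover and McFarlane \cite{GM}, and our preconditioner is modelled on their controller. The polynomial problem behind \eqref{eq:rho} was solved by Freund and Ruscheweyh \cite{FR}. The reduction of a lower bound to polynomial approximation follows Nemirovsky \cite{Nem}, and separating two parts of a problem by a long path is a device from distributed optimization \cite{AS,Sca}. The main new ingredient is a transport problem whose two halves realize the two Riccati equations, and which arises as a limit of Oseen operators.

Section~\ref{sec:problem} fixes the linear systems and the class of methods. Section~\ref{sec:upper} derives the preconditioner and evaluates $\sigma$. The matching lower bound is proved in Section~\ref{sec:lower}, and its finite element counterpart in Section~\ref{sec:flow}. Section~\ref{sec:conclusion} discusses the scope of the results.

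\section{Problem formulation}\label{sec:problem}
We consider the minimization of $\frac12\|v-v_d\|^2+\frac\beta2\|u\|^2$, with norms in $L^2(\Omega\times(0,T))$, subject to
\[
\partial_tv-\nu\Delta v+w\cdot\nabla v+\nabla p=u+f,\qquad\nabla\cdot v=0,
\]
with Dirichlet and initial conditions. The wind $w$ is divergence-free and independent of time.

\subsection{Discretization}\label{sec:system}
Let $M$ be the velocity mass matrix, $L$ the discretization of $-\nu\Delta+w\cdot\nabla$, and $B$ the discrete divergence. Then $M\succ0$ and $L+L^T\succeq0$. Let $\tau=T/n_t$, and let $E$ be the matrix of order $n_t-1$ with $1$ on the diagonal and $-1$ on the subdiagonal. The backward Euler system $\mathcal A$ of \cite{HP} consists of
\begin{equation}\label{eq:A}
\begin{pmatrix}\tau I\otimes M&E^*\otimes M+\tau I\otimes L^T\\E\otimes M+\tau I\otimes L&-\frac\tau\beta I\otimes M\end{pmatrix},
\end{equation}
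bordered by the constraints that the state $v$ and the adjoint $\lambda$ lie in $\ker B$ at each time point. The preconditioner $\mathcal P_C$ arises when $E$ is replaced by the circulant matrix $C$ with the same first column. Its subblocks $G_j$ arise when $E$ is replaced by an eigenvalue $d_j$ of $C$. These satisfy $\re d_j\ge0$ and $d_1=0$. The subblock without the constraints is denoted by $G_j^{(1,1)}$.

All four systems have a common form. Let $\cH$ be the complexification of $\ker B$ with the inner product given by $M$. For $G_j^{(1,1)}$, take the whole velocity space instead. Define $F$ on $\cH$ by $\ip{Fv}{\varphi}=\sqrt\beta\,\varphi^*Lv$. This operator is \emph{accretive}, i.e., $F+F^*\succeq0$. We divide $\lambda$ by $\sqrt\beta$ and multiply the block rows of \eqref{eq:A} by $1/\tau$ and $\sqrt\beta/\tau$. This gives
\begin{equation}\label{eq:Phi}
\Phi y=b,\qquad\Phi=\begin{pmatrix}I&K^*\\K&-I\end{pmatrix},\qquad K=D\otimes I+I\otimes F,\qquad y=\begin{pmatrix}v\\\lambda\end{pmatrix},
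\end{equation}
where $D$ is $\sqrt\beta/\tau$ times $E$, $C$, or $d_j$. Unless stated otherwise, $D\in\C^{n\times n}$ is arbitrary. Residuals are measured in the norm of $\C^{2n}\otimes\cH$, and inner products are linear in the first argument. Since
\begin{equation}\label{eq:graph}
\|\Phi y\|^2=\|v\|^2+\|Kv\|^2+\|\lambda\|^2+\|K^*\lambda\|^2,
\end{equation}
the norm of the residual is also the graph norm of the error.

\subsection{Methods based on shifted solves}\label{sec:model}
Applying $(F+z)^{-1}$ means solving a stationary Oseen problem with velocity block $zM+\sqrt\beta L$, or a convection--diffusion problem in the case of $G_j^{(1,1)}$. For a subspace $\mathcal U\subseteq\cH$, let
\[
\mathsf R\,\mathcal U=\operatorname{span}\{(F+z)^{-1}u,\ (F^*+z)^{-1}u\},\qquad\mathsf P\,\mathcal U=\mathcal U+F\mathcal U+F^*\mathcal U,
\]
where $u$ ranges over $\mathcal U$ and $z$ over all complex numbers for which the inverse exists. The space $\mathsf R\,\mathcal U$ is finite-dimensional and hence closed. It therefore contains $\mathcal U$ (let $z\to\infty$) and the images of $\mathcal U$ under powers of a resolvent (differentiate in $z$). With $\mathcal U_b$ the span of the $2n$ spatial components of $b$, set
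\[
\cK_0^m=\mathsf P^m\,\mathcal U_b,\qquad\cK_{k+1}^m=\mathsf P^m\,\mathsf R\,\cK_k^m.
\]
A \emph{method with $k$ rounds and $m$ products} is any procedure that returns some $y\in\C^{2n}\otimes\cK_k^m$.

The number of solves in a round is unlimited. Shifts and coefficients may depend on the problem in any way, so nested and flexible Krylov iterations are included. Transforms in time, such as the FFT, are free, and so are solves that involve only $M$ and $B$.

For the Stokes problem we have $F=F^*$. Then $\C^{2n}\otimes\cK_1^0$ is invariant under $\Phi$ and contains $b$, so one round gives the exact solution.

\subsection{Riccati equations and extremal polynomials}
We use two known results. First, for every $D\in\C^{n\times n}$ the equations
\begin{equation}\label{eq:riccati}
X^2+D^*X+XD=I,\qquad Y^2+DY+YD^*=I
\end{equation}
have unique Hermitian positive definite solutions, and the eigenvalues of $D+X$ and $D^*+Y$ have positive real parts \cite{LR}. We define
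\[
\sigma=\sigma(D)=\sqrt{\lambda_{\max}(XY)}=\|X^{1/2}Y^{1/2}\|.
\]
The second result is due to \cite{FR}; the form below is \cite[Proposition~4.9]{BLO}.

\begin{lemma}\label{lem:FR}
Let $\sigma>0$ and $k\ge1$. The minimum of $\max_{[-1,1]}|\pi|$ over all complex polynomials $\pi$ of degree at most $k$ with $\pi(\iu/\sigma)=1$ equals $\rho_k(\sigma)$.
\end{lemma}

\section{An optimal preconditioner for the Oseen control problem}\label{sec:upper}
In this section $F$ is any accretive operator on a finite-dimensional space, and $H=F+F^*$. A matrix $Z\in\C^{n\times n}$ is identified with $Z\otimes I$.

\subsection{Matching with a matrix-valued shift}
If a Hermitian matrix $Z$ solves the first equation in \eqref{eq:riccati}, then
\begin{equation}\label{eq:energy}
2\re\ip{Kv}{Zv}=\|v\|^2-\|Zv\|^2+\ip{(Z\otimes H)v}{v}.
\end{equation}
Equivalently, $(K+Z)^*(K+Z)=I+K^*K+Z\otimes H$. This applies to $Z=X$. It also applies to $Z=-Y^{-1}$, as one sees by multiplying the second equation by $Y^{-1}$ on both sides. The latter choice shows that $Y^{-1}\otimes H\preceq I+K^*K$. By the definition of $\sigma$,
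\[
P:=\sigma^2Y^{-1}-X\succeq0.
\]
With $\kappa=1+\sigma^2$, we conclude that
\begin{equation}\label{eq:matching}
I+K^*K\preceq(K+X)^*(K+X)\preceq\kappa\,(I+K^*K).
\end{equation}
Replacing the unit shift of the matching strategy by $X$ therefore changes the interval $[1/2,1]$ to $[1/\kappa,1]$.

\subsection{A one-round preconditioner}
To obtain the exact constant in \eqref{eq:rho}, we precondition $\Phi$ itself. Given $b=(b_1,b_2)$, define $u$, $v$, and $\Pi b$ by
\begin{equation}\label{eq:Pi}
(PK+\kappa I)u=\kappa b_1+Pb_2,\qquad(K+X)v=b_2+Xu,\qquad\Pi b=(v,Kv).
\end{equation}

\begin{lemma}\label{lem:Pi}
The operator $\Pi$ is a well-defined projection onto the graph of $K$, and $\|\Pi\|^2\le\kappa$.
\end{lemma}
\begin{proof}
Combining \eqref{eq:energy} for $Z=X$ and $Z=-Y^{-1}$, and using $P\otimes H\succeq0$, gives
\[
2\re\ip{PKu}{u}\ge\sigma^2\|Y^{-1}u\|^2+\|Xu\|^2-\kappa\|u\|^2.
\]
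Suppose that $u$ solves the first equation in \eqref{eq:Pi}. We insert $PKu=\kappa(b_1-u)+Pb_2$ and complete the squares to obtain
\begin{equation}\label{eq:squares}
\kappa\|u-b_1\|^2+\sigma^2\|Y^{-1}u-b_2\|^2+\|b_2+Xu\|^2\le\kappa\|b\|^2.
\end{equation}
For $b=0$ this forces $u=0$, so $PK+\kappa I$ is invertible. By \eqref{eq:matching}, $K+X$ is invertible as well, and
\[
\|\Pi b\|^2\le\|(K+X)v\|^2=\|b_2+Xu\|^2\le\kappa\|b\|^2.
\]
Finally, if $b_2=Kb_1$, then $u=v=b_1$ and $\Pi b=b$.
\end{proof}

The action of the preconditioner is now defined by
\[
\cQ b=\big((\Pi b)_1,\ (\Pi^*b)_2-b_2\big).
\]
The operator $\Pi$ is a $2n\times2n$ matrix of rational functions of $F$, and these functions depend only on $D$. Lemma~\ref{lem:Pi}, applied to scalar $F$, shows that they are bounded on the closed right half-plane. By partial fractions, $\Pi$ is a finite sum of terms $Z\otimes(F+z)^{-a}$ with $Z\in\C^{2n\times2n}$, $a\ge0$, and $\re z>0$. Hence $\Pi$ and $\Pi^*$ can be applied together in one round.

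\begin{theorem}\label{thm:upper}
For every $D$ and every accretive $F$, the operator $\Phi\cQ-I$ is skew-Hermitian with norm at most $\sigma$. For each $k\ge1$ there is a polynomial $g$, depending only on $k$ and $\sigma$, such that $y=\cQ\,g(\Phi\cQ)\,b$ satisfies
\[
y\in\C^{2n}\otimes\cK_k^0,\qquad\|b-\Phi y\|\le\rho_k(\sigma)\|b\|.
\]
\end{theorem}
\begin{proof}
The range of $I-\Pi^*$ is the orthogonal complement of the graph of $K$, which consists of the vectors $(K^*\lambda,-\lambda)$. With $(v,\lambda)=\cQ b$ we therefore have $\Pi b=(v,Kv)$ and $(I-\Pi^*)b=(K^*\lambda,-\lambda)$. Adding these gives
\[
\Phi\cQ=I+\Pi-\Pi^*.
\]
With respect to the graph and its complement, $\Pi=\left(\begin{smallmatrix}I&W\\0&0\end{smallmatrix}\right)$ for some $W$. Thus $\|\Pi-\Pi^*\|^2=\|W\|^2=\|\Pi\|^2-1\le\sigma^2$.

It follows that $\Phi\cQ$ is normal, with eigenvalues $1+\iu\sigma c$ for $c\in[-1,1]$. Write the minimizer in Lemma~\ref{lem:FR} as $\pi(c)=1-(1+\iu\sigma c)\,g(1+\iu\sigma c)$ with $\deg g\le k-1$. The residual bound follows from the spectral theorem. Each application of $I+\Pi-\Pi^*$ or of $\cQ$ takes one round, which gives $k$ rounds in total.
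\end{proof}

For $n=1$ we have $X=Y=\sigma$ and $P=0$, so that
\[
\cQ b=\big((K+\sigma)^{-1}(\sigma b_1+b_2),\ (K^*+\sigma)^{-1}(b_1-\sigma b_2)\big).
\]
For $\sigma=1$ this is, up to scaling, the rotated block-diagonal preconditioner \cite{BL}.

\subsection{The all-at-once system and its circulant approximation}
It remains to evaluate $\sigma$ for the systems of Section~\ref{sec:system}.

\begin{theorem}\label{thm:sigma}
Let $a_j=\sqrt\beta\,\re d_j/\tau$.
\begin{enumerate}
\item For $G_j$ and $G_j^{(1,1)}$, we have $\sigma=\sigma_j:=\sqrt{1+a_j^2}-a_j$.
\item For $\mathcal P_C$, we have $\sigma=1$.
\item For $\mathcal A$, we have $\sigma\le\tanh(T/(2\sqrt\beta))$ for all $n_t\ge2$. For fixed $T$ and $\beta$, the value $\sigma$ converges to this bound as $n_t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (1), both Riccati equations read $X^2+2a_jX=1$. In case (2), they are diagonalized by the unitary Fourier matrix, so $\sigma=\max_j\sigma_j=\sigma_1=1$.

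For (3), let $\Theta=T/\sqrt\beta$, $\gamma=\Theta/n_t$, and $t_i=i\gamma$, so that $D=E/\gamma$. Put $x_i=\tanh(\Theta-t_i)$ and $X_+=\operatorname{diag}(x_1,\dots,x_{n_t-1})$. With $v_0=0$ and $x_{n_t}=0$, the concavity of $\tanh$ on $[0,\infty)$ gives
\[
2\re\ip{Dv}{X_+v}\ge\frac1\gamma\sum_ix_i\big(|v_i|^2-|v_{i-1}|^2\big)=\sum_i\frac{x_i-x_{i+1}}\gamma|v_i|^2\ge\sum_i(1-x_i^2)|v_i|^2.
\]
Hence $X_+^2+D^*X_++X_+D\succeq I$. Subtracting \eqref{eq:riccati} yields
\[
W^*(X_+-X)+(X_+-X)W\succeq0,\qquad W=D+\tfrac12(X_++X).
\]
Since $W+W^*\succ0$, Lyapunov's theorem gives $X\preceq X_+$. The reversal $i\mapsto n_t-i$ exchanges $D$ with $D^*$, and hence $X$ with $Y$. Thus $Y\preceq\operatorname{diag}(\tanh t_i)$. As $\lambda_{\max}(XY)$ is monotone in each factor and $\tanh$ is log-concave,
\[
\sigma^2\le\max_i\,\tanh(t_i)\tanh(\Theta-t_i)\le\tanh^2(\Theta/2).
\]

For the limit, let $v:(-\infty,0]\to\C^n$ be smooth with bounded support. The Riccati equation for $-Y^{-1}$ gives
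\begin{equation}\label{eq:path}
\frac{d}{ds}\ip{Y^{-1}v}{v}=2\re\ip{v'+Dv}{Y^{-1}v}-|Y^{-1}v|^2+|v|^2\le|v'+Dv|^2+|v|^2.
\end{equation}
Fix $0<\delta<\Theta/2$ and a smooth real function $\chi\ne0$ that is symmetric about $\Theta/2$ and supported within distance $\delta$ of it. Let $g=\chi/\sinh$ and $v_i(s)=g(t_i-s)\sinh t_i$. Then $\hat\chi:=v(0)$ has entries $\chi(t_i)$, and $(v'+Dv)_i=g(t_i-s)\cosh t_i+O(\gamma)$ uniformly. Integrating \eqref{eq:path} over $[-\Theta,0]$ gives
\[
\limsup_{n_t\to\infty}\,\gamma\ip{Y^{-1}\hat\chi}{\hat\chi}\le\int_{-\Theta}^0\int_0^\Theta g(t-s)^2\cosh(2t)\,dt\,ds=\int_0^\Theta\chi(t)^2\coth t\,dt.
\]
By symmetry, $|X^{-1/2}\hat\chi|=|Y^{-1/2}\hat\chi|$. Therefore
\[
|\hat\chi|^2=\ip{X^{1/2}Y^{1/2}\,Y^{-1/2}\hat\chi}{X^{-1/2}\hat\chi}\le\sigma\ip{Y^{-1}\hat\chi}{\hat\chi}.
\]
Since $\gamma|\hat\chi|^2\to\int\chi^2$, we obtain $\liminf\sigma\ge\tanh(\Theta/2-\delta)$. Now let $\delta\to0$.
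\end{proof}

\section{A matching lower bound}\label{sec:lower}
We now show that Theorem~\ref{thm:upper} cannot be improved for any $D$ or $k$. The example consists of two pipes joined at a junction that transmits a fraction $c$ of the signal. A forward solve crosses the junction once from left to right, and an adjoint solve crosses it once from right to left. The output of a method is therefore a polynomial of low degree in $c$.

\subsection{Transport through a junction}\label{sec:junction}
For $0<c<1$, define $F_c$ on $L^2(\R)$ by $F_cv=v'$, for $v\in H^1(\R\setminus\{0\})$ with $v(0+)=c\,v(0-)$. This operator is maximal accretive. Its adjoint is $F_c^*\lambda=-\lambda'$, with the condition $\lambda(0-)=c\,\lambda(0+)$.

Let $\zeta$ be an eigenvector of $YX$ for the eigenvalue $\sigma^2$, scaled so that $\ip{X\zeta}{\zeta}=1$, and let $\eta=X\zeta/\sigma$. Then $Y\eta=\sigma\zeta$ and $\sigma\ip{\zeta}{\eta}=1$. Define
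\[
\phi^-(s)=\begin{pmatrix}Y\\I\end{pmatrix}e^{(D^*+Y)s}\eta\quad(s<0),\qquad\phi^+(s)=\begin{pmatrix}I\\-X\end{pmatrix}e^{-(D+X)s}\zeta\quad(s>0),
\]
and extend both functions by zero. They decay exponentially. We use $\phi^-$ as the right-hand side and test the residual against $\phi^\pm$.

\begin{lemma}\label{lem:green}
The functions $\phi^\pm$ are orthonormal. Let $v,\lambda\in H^1(\R\setminus\{0\})^n$, and define
\[
r=\phi^--(v+D^*\lambda-\lambda',\ v'+Dv-\lambda)
\]
for $s\ne0$. Then
\begin{equation}\label{eq:green}
\begin{aligned}
\ip{r}{\phi^-}&=1-\ip{v(0-)}{\eta}+\sigma\ip{\lambda(0-)}{\zeta},\\
\ip{r}{\phi^+}&=-\ip{\lambda(0+)}{\zeta}-\sigma\ip{v(0+)}{\eta}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:riccati}, each function $\phi=(\phi_1,\phi_2)$ solves $\phi_1'=\phi_2-D\phi_1$ and $\phi_2'=\phi_1+D^*\phi_2$ on its half-line. Consequently, $\ip{\phi_1}{\phi_2}'=|\phi|^2$ and
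\[
\big(\ip{v}{\phi_2}-\ip{\lambda}{\phi_1}\big)'=\ip{v+D^*\lambda-\lambda'}{\phi_1}+\ip{v'+Dv-\lambda}{\phi_2}.
\]
Integrate both identities, using $\phi^-(0-)=(\sigma\zeta,\eta)$ and $\phi^+(0+)=(\zeta,-\sigma\eta)$. The two functions are orthogonal because their supports are disjoint.
\end{proof}

A method could adapt to a single value of $c$, so we combine several values. The weights come from a standard minimax argument, cf.\ \cite[Section~2]{BLO}.

\begin{lemma}\label{lem:nodes}
Let $k\ge1$ and $0<\delta<1$. There are $N>k+1$ distinct nodes $c_i\in(0,1)$ and weights $\mu_i>0$ with $\sum_i\mu_i=1$ such that
\[
\sum_{i=1}^N\mu_i\Big(|1-p(c_i)+\sigma c_i\,q(c_i)|^2+|q(c_i)+\sigma c_i\,p(c_i)|^2\Big)\ge(1-\delta)^2\rho_k(\sigma)^2
\]
for all even polynomials $p$ and odd polynomials $q$ of degree at most $k-1$.
\end{lemma}
\begin{proof}
The polynomial $\pi=1-(1+\iu\sigma c)(p+\iu q)$ is admissible in Lemma~\ref{lem:FR}. Its even part is $1-p+\sigma cq$ and its odd part is $-\iu(q+\sigma cp)$. The bracket therefore equals $\frac12(|\pi(c_i)|^2+|\pi(-c_i)|^2)$.

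Take $c_i=i/(N+1)$ with $N>k^2+1$. By Markov's inequality and Lemma~\ref{lem:FR}, every admissible $\pi$ satisfies
\[
\max_{i,\pm}|\pi(\pm c_i)|\ge\rho':=\big(1-k^2/(N+1)\big)\rho_k(\sigma).
\]
The integral $\int|\pi|^2d\mu$ is convex in $\pi$ and linear in $\mu$. By the minimax theorem, some probability measure $\mu$ on the points $\pm c_i$ satisfies $\int|\pi|^2d\mu\ge\rho'^2$ for all admissible $\pi$. The admissible set is invariant under $\pi(c)\mapsto\overline{\pi(-\bar c)}$, so we may average $\mu$ with its reflection. Finally, take $N$ large and mix $\mu$ with a small multiple of the uniform measure to make all weights positive.
\end{proof}

\subsection{A discrete junction}\label{sec:discrete}
Next, we construct a finite-dimensional version of $F_c$ that matrix--vector products cannot cross. Let $U_\pm$ be the complex span of the real and imaginary parts of the components of $\phi^\pm$. Between the pipes we insert $\ell=m+1$ buffer cells, each with two unknowns and a small mass $\varepsilon>0$. Thus an element of $\cH_c=U_-\oplus(\C^2)^\ell\oplus U_+$ consists of a function $v$ on $\R\setminus\{0\}$ and vectors $v_1,\dots,v_\ell$. Its squared norm is $\int|v|^2+\varepsilon\sum_{j=1}^\ell|v_j|^2$. We call $U_-$ cell $0$ and $U_+$ cell $\ell+1$.

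The pipes are attached in the directions $e=(1,0)$ and $f=(c,\sqrt{1-c^2})$, so that $e\cdot f=c$. With $v_0=v(0-)e$ and $v_{\ell+1}=v(0+)f$, we define the upwind operator
\begin{equation}\label{eq:upwind}
\ip{Fv}{\varphi}=\int v'\bar\varphi\,ds+\sum_{j=1}^{\ell+1}(v_j-v_{j-1})\cdot\bar\varphi_j.
\end{equation}
Integration and summation by parts give
\begin{equation}\label{eq:downwind}
\ip{F^*\lambda}{\varphi}=-\int\lambda'\bar\varphi\,ds+\sum_{j=0}^{\ell}(\lambda_j-\lambda_{j+1})\cdot\bar\varphi_j,\qquad\re\ip{Fv}{v}=\frac12\sum_{j=1}^{\ell+1}|v_j-v_{j-1}|^2.
\end{equation}
Let $\cH$ be the direct sum of the spaces $\cH_{c_i}$ with the weights $\mu_i$ of Lemma~\ref{lem:nodes}, and let $F$ act on each summand by \eqref{eq:upwind}. We regard elements of $\cH$ as functions of the node $c$. Let $b$ equal $\phi^-$ at every node, so that $\|b\|=1$.

\begin{lemma}\label{lem:degree}
Let $u\in\cK_k^m$, and expand its buffer values in the basis $e,f$. At the nodes, the coefficient of $e$ in $u_\ell$ agrees with an even polynomial in $c$, and the coefficient of $f$ in $u_1$ agrees with an odd polynomial in $c$. Both polynomials have degree at most $k-1$.
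\end{lemma}
\begin{proof}
For $d\ge0$ we define subspaces $\cE(d,j)$ of elements supported in cell $j$. For $1\le j\le\ell$, the space $\cE(d,j)$ is spanned by $c^de$ if $d$ is even, and by $c^df$ if $d$ is odd. Further, $\cE(d,0)=c^dU_-$ for even $d$, and $\cE(d,\ell+1)=c^dU_+$ for odd $d$, where the factor in $U_\pm$ is the same at all nodes. We list these spaces in stages $d=0,1,2,\dots$, each of length $\ell+1$:
\[
\cE(d,0),\cE(d,1),\dots,\cE(d,\ell)\quad(d\text{ even}),\qquad\cE(d,\ell+1),\cE(d,\ell),\dots,\cE(d,1)\quad(d\text{ odd}).
\]
Number the whole list from $0$, and let $\cV_a$ be the sum of the spaces with numbers at most $a$.

By \eqref{eq:upwind}, $F$ is block lower bidiagonal. Its diagonal blocks do not depend on $c$, and all blocks within the buffer are scalars. The block from cell $0$ to cell $1$ is $u\mapsto-\varepsilon^{-1}u(0-)e$. The block from cell $\ell$ to cell $\ell+1$ maps $u_\ell$ to $f\cdot u_\ell$ times a fixed element of $U_+$. We have $f\cdot c^de=c^{d+1}$ and $f\cdot c^df=c^d$.

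Hence $F$ maps a space in an even stage into the sum of itself and its successor, and a space in an odd stage into the sum of itself and its predecessor. By \eqref{eq:downwind}, the same holds for $F^*$ with the parities exchanged. In particular, $\mathsf P\cV_a\subseteq\cV_{a+1}$. Moreover, $\cV_a$ is invariant under $F$ if $a$ belongs to an odd stage, and under $F^*$ if $a$ belongs to an even stage.

For $d\ge1$, the numbers $d(\ell+1)-1$ and $d(\ell+1)$ belong to consecutive stages. One of the two corresponding spaces is thus invariant under $F$ and the other under $F^*$, which gives
\[
\mathsf R\,\cV_{d(\ell+1)-1}\subseteq\cV_{d(\ell+1)}.
\]
Since $\mathcal U_b\subseteq\cV_0$ and $m=\ell-1$, induction yields $\cK_k^m\subseteq\cV_{k(\ell+1)+\ell-1}$. This sum consists of stages $0,\dots,k$ without the last space of stage $k$. The omitted space is $\cE(k,\ell)$ if $k$ is even, and $\cE(k,1)$ if $k$ is odd. The claim follows.
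\end{proof}

\begin{theorem}\label{thm:lower}
Let $D\in\C^{n\times n}$, $k\ge1$, and $m\ge0$. Then
\[
\sup_{F,\ b\ne0}\ \min_{y\in\C^{2n}\otimes\cK_k^m}\frac{\|b-\Phi y\|}{\|b\|}=\rho_k(\sigma(D)),
\]
where $F$ ranges over the operators given by real matrices $M\succ0$ and $L$ of any size with $L+L^T\succeq0$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $F$ and $b$ as above. In a real basis, the inner product and the form \eqref{eq:upwind} have real matrices $M$ and $\sqrt\beta L$, and $L+L^T\succeq0$ by \eqref{eq:downwind}.

Let $y=(v,\lambda)$ attain the minimum, and let $r=b-\Phi y$. Then $\|r\|\le1$, and \eqref{eq:graph} gives $\|Fv\|,\|F^*\lambda\|\le2+2\|D\|$. In the buffer cells, $(Fv)_j=(v_j-v_{j-1})/\varepsilon$ and $(F^*\lambda)_j=(\lambda_j-\lambda_{j+1})/\varepsilon$. These cells have mass $\varepsilon$, so at every node
\[
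v_\ell=v(0-)\,e+O(\sqrt\varepsilon),\qquad\lambda_1=\lambda(0+)\,f+O(\sqrt\varepsilon),
\]
with constants independent of $\varepsilon$. The vectors $e$ and $f$ are linearly independent at each of the finitely many nodes. By Lemma~\ref{lem:degree}, there are an even polynomial $p$ and an odd polynomial $q$, of degree at most $k-1$, such that up to errors $O(\sqrt\varepsilon)$
\begin{equation}\label{eq:traces}
\ip{v(0-)}{\eta}=p,\qquad\ip{f\cdot v_\ell}{\eta}=cp,\qquad\ip{\lambda(0+)}{\zeta}=q,\qquad\ip{e\cdot\lambda_1}{\zeta}=cq.
\end{equation}

The functions $\phi^\pm$ belong to $\C^{2n}\otimes\cH_c$, so we may test $r$ against them at each node. Compared with Lemma~\ref{lem:green}, the only additional terms are the term $j=0$ in \eqref{eq:downwind} and the term $j=\ell+1$ in \eqref{eq:upwind}. Their effect on \eqref{eq:green} is to replace $\lambda(0-)$ by $e\cdot\lambda_1$, and $v(0+)$ by $f\cdot v_\ell$. By \eqref{eq:traces}, the two inner products equal $1-p+\sigma cq$ and $-(q+\sigma cp)$, up to $O(\sqrt\varepsilon)$. Bessel's inequality at each node and Lemma~\ref{lem:nodes} now give
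\[
\|r\|\ge(1-\delta)\rho_k(\sigma)-O(\sqrt\varepsilon).
\]
Let $\varepsilon\to0$ and then $\delta\to0$.
\end{proof}

\subsection{Consequences for the nested solver}
The example needs no pressure. A constraint can be added by appending decoupled velocity unknowns on which $B$ acts and $b$ vanishes. All pressure quantities then remain zero, and Oseen solves coincide with convection--diffusion solves. The lower bound therefore also applies to the complete nested solver of \cite{HP}, with exact solves in place of multigrid and Chebyshev semi-iteration, for any tolerances and any pressure Schur complement approximation.

For $\mathcal A$, Theorems~\ref{thm:sigma} and~\ref{thm:lower} show that $17$ rounds of Oseen solves always reduce the residual by $10^{-6}$. If $T/\sqrt\beta$ is large and the timestep is small enough, no method in our class guarantees this in $16$. On short horizons, the optimal factor per round is at most $T/(4\sqrt\beta)$, while the factor for inverting $\mathcal P_C$ remains $\sqrt2-1$.

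In our variables, the Uzawa iteration of \cite{HP} for $G_j^{(1,1)}$ with exact solves reads
\begin{equation}\label{eq:uzawa}
v\gets b_1-K^*\lambda,\qquad\lambda\gets\lambda-\tfrac43R^*R\,(b_2-Kv+\lambda),\qquad R=(K+I)^{-1}.
\end{equation}
One step takes two rounds. By the matching bound, the error propagation matrix $I-\frac43R^*R(I+KK^*)$ has spectral radius at most $1/3$, and this value is approached for large scalar $F$. Its worst-case factor per round is thus $3^{-1/2}$. For $j=1$ the optimum is $\sqrt2-1$. On this block, the asymptotic worst-case number of rounds can therefore be reduced by the factor $\log(1+\sqrt2)/\log\sqrt3\approx1.60$, and by no more. For the other blocks the optimal method uses $d_jM+\tau L+\sigma_j\tau\beta^{-1/2}M$, and its factor per round is about $1/(4a_j)$ when $a_j$ is large.

\section{A lower bound for finite element Oseen problems}\label{sec:flow}
The matrices of Section~\ref{sec:discrete} are not finite element Oseen matrices. We now show that such matrices are equally hard for a narrower class of methods. The pipes are provided by two stagnation points, and the junction by the fast streamline between them.

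\subsection{Bounded schemes}
Fix $D$, $k\ge1$, and $\Gamma\ge1$. A \emph{$\Gamma$-bounded scheme} is a sum $S(F)$ of at most $\Gamma$ terms $Z\otimes R_1\cdots R_k$. Here $Z\in\C^{2n\times2n}$ has norm at most $\Gamma$, and each factor $R_i$ has the form $(F+z)^{-a}$ or $(F^*+z)^{-a}$, with an integer $0\le a\le\Gamma$, $|z|\le\Gamma$, and $\re z\ge1/\Gamma$.

For large $\Gamma$, depending only on $D$ and $k$, this class contains the method of Theorem~\ref{thm:upper}. It also contains $\lfloor k/2\rfloor$ steps of \eqref{eq:uzawa} started from zero, because $RK=I-R$ and $K^*R^*=I-R^*$. We let the scheme depend on both $F$ and $b$, and define
\[
\varrho(F)=\sup_{\|b\|=1}\ \inf_S\ \|b-\Phi\,S(F)\,b\|.
\]
This makes sense for every maximal accretive $F$ on a Hilbert space. In that case $\Phi$ is self-adjoint on $(\dom F)^n\times(\dom F^*)^n$, and the norm is read as $+\infty$ outside this domain. The next lemma is a Trotter--Kato type argument.

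\begin{lemma}\label{lem:lsc}
Let $F$ and $F_l$ be maximal accretive on $\cH$ and $\cH_l$. Let $J_l:\cH\to\cH_l$ be uniformly bounded linear maps such that, for all $g$ in a dense subspace of $\cH$, $\|J_lg\|\to\|g\|$. Suppose that for both $(A,A_l)=(F,F_l)$ and $(A,A_l)=(F^*,F_l^*)$,
\begin{equation}\label{eq:resolvent}
\|(A_l+1)^{-1}J_lg-J_l(A+1)^{-1}g\|\to0
\end{equation}
for a dense set of $g$. Then $\liminf_l\varrho(F_l)\ge\varrho(F)$.
\end{lemma}
\begin{proof}
Both hypotheses extend to all $g$ by density, and inner products converge by polarization. For $u\in\dom A$, put $u_l=(A_l+1)^{-1}J_l(A+1)u$. Then
\begin{equation}\label{eq:graphconv}
u_l-J_lu\to0,\qquad A_lu_l-J_lAu\to0.
\end{equation}
Let $z_l\to z$ with $\re z>0$, and take $u=(A+z)^{-1}g$. We get $(A_l+z_l)u_l-J_lg\to0$, and hence $(A_l+z_l)^{-1}J_lg-J_l(A+z)^{-1}g\to0$.

Pass to a subsequence along which $\varrho(F_l)$ tends to its lower limit $\varrho_*$. Fix a unit vector $b$. Choose schemes $S_l$ for which $y_l=S_l(F_l)J_lb$ has residual at most $\varrho_*+o(1)$. The parameters range over a compact set, so we may assume that $S_l$ converges to a scheme $S$. By the first paragraph, $y_l-J_ly\to0$ for $y=S(F)b$. For $\phi\in\dom\Phi$, choose $\phi_l$ componentwise as in \eqref{eq:graphconv}. Then
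\[
|\ip{b}{\phi}-\ip{y}{\Phi\phi}|=\lim_l|\ip{J_lb-\Phi_ly_l}{\phi_l}|\le\varrho_*\|\phi\|.
\]
Since $\Phi$ is self-adjoint, $y\in\dom\Phi$ and $\|b-\Phi y\|\le\varrho_*$.
\end{proof}

\subsection{A two-vortex wind}
Let $\Omega=(-1,1)^2$, and fix a smooth function $\omega$ with $\omega(x_2)=x_2$ near $0$. For $\Lambda>0$, consider the divergence-free wind
\begin{equation}\label{eq:wind}
w=\frac{\Lambda}{\sqrt\beta}\,\big((1-x_1^2)\,\omega'(x_2),\ 2x_1\,\omega(x_2)\big).
\end{equation}
If $\omega(\pm1)=0$ and $\omega$ has one extremum on each side of $0$, this is an enclosed flow with two counter-rotating vortices. We use Taylor--Hood elements with exact integration, on any shape-regular and uniformly inf--sup stable family of meshes. Let $F_{\Lambda,\nu,h}$ be the resulting operator of Section~\ref{sec:system}, with or without the divergence constraint.

\begin{theorem}\label{thm:flow}
For every $D$, $k\ge1$, and $\Gamma\ge1$, the $\Gamma$-bounded schemes satisfy
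\[
\liminf_{\Lambda\to\infty}\ \liminf_{\nu\to0}\ \liminf_{h\to0}\ \varrho(F_{\Lambda,\nu,h})\ge\rho_k(\sigma(D)).
\]
Equality holds if $\Gamma$ is sufficiently large, depending on $D$ and $k$.
\end{theorem}
\begin{proof}
The last statement follows from the inequality and Theorem~\ref{thm:upper}. Fix $\delta$, and take the nodes and weights of Lemma~\ref{lem:nodes}. We apply Lemma~\ref{lem:lsc} to each of the three limits, and then bound $\varrho$ for the limiting operator.

\emph{Step 1: $h\to0$.} Let $\cH$ be the $L^2$-closure of the smooth, compactly supported, divergence-free fields, or $L^2(\Omega)^2$ in the unconstrained case. Let $\mathbb P$ be the orthogonal projection onto $\cH$. Let $F_{\Lambda,\nu}$ be the Dirichlet realization of $\sqrt\beta\,\mathbb P(-\nu\Delta+w\cdot\nabla)$, and let $J_h$ be the $L^2$-projection onto the discrete space.

The function $(F_{\Lambda,\nu,h}+1)^{-1}J_hg$ is the finite element approximation of $(F_{\Lambda,\nu}+1)^{-1}g$. It converges in $H^1$, since the form is coercive and the elements are inf--sup stable \cite{GR}. The same holds for the adjoints. In particular $J_hu\to u$ on the dense set $\dom F_{\Lambda,\nu}$, and \eqref{eq:resolvent} follows. Thus $\liminf_h\varrho(F_{\Lambda,\nu,h})\ge\varrho(F_{\Lambda,\nu})$.

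\emph{Step 2: $\nu\to0$.} Put $\alpha_i=\frac34\Lambda\log(1/c_i)$, and define on $L^2(\R)^N$
\[
F_\Lambda=\bigoplus_{i=1}^N\Big(\frac d{ds}+V_i\Big),\qquad V_i(s)=\alpha_i\operatorname{sech}^4(\Lambda s).
\]
We use the coordinates $s=\Lambda^{-1}\operatorname{artanh}x_1$ and $\psi=(1-x_1^2)x_2$. They map $\Omega$ injectively into $\R^2$ with $dx=\Lambda\,ds\,d\psi$. Near the axis $x_2=0$ we have $\sqrt\beta\,w\cdot\nabla=\partial_s$.

Define wavenumbers $\xi_i>0$ by $\sqrt\beta\,\nu\,\xi_i^2=\alpha_i$. They are distinct multiples of $\nu^{-1/2}$. For a real $\chi\in C_c^\infty(\R)$ with $\int\chi^2=2/\Lambda$, let
\[
\theta_i(\psi)=\xi_i^{-3/4}\chi(\xi_i^{1/2}\psi)\sin(\xi_i\psi),\qquad J_\nu g=\mathbb P\Big(\sum_ig_i(s)\,\theta_i'(\psi),\ 0\Big).
\]
By the Riemann--Lebesgue lemma, $\Lambda\int\theta_i'\theta_l'\,d\psi\to\delta_{il}$. In particular, the maps $J_\nu$ are uniformly bounded for small $\nu$.

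Consider one component $g\in C_c^\infty(\R)$ and drop the index $i$. The stream function $\Psi=g(s)\theta(\psi)/(1-x_1^2)$ gives the divergence-free field
\[
u=(\partial_2\Psi,-\partial_1\Psi)=\big(g(s)\,\theta',\ G_1(x_1)\,\theta+G_2(x_1)\,\psi\,\theta'\big),
\]
where $G_1,G_2\in C_c^\infty(-1,1)$ do not depend on $\nu$. For small $\nu$, the support of $u$ is a compact subset of $\Omega$ on which $\omega(x_2)=x_2$.

A term $G(x_1)\psi^a\theta^{(d)}(\psi)$ with $G\in C_c^\infty(-1,1)$ has $L^2$-norm $O(\xi^{d-1-a/2})$. The second component of $u$ is therefore $O(\xi^{-1/2})$. On such terms, $\partial_s$ leaves the exponent of $\xi$ unchanged. The derivative $\partial_1$ raises it by at most $1/2$, because $\partial_1\psi=-2x_1\psi/(1-x_1^2)$. The derivative $\partial_2=(1-x_1^2)\partial_\psi$ raises it by at most $1$. Moreover, $\|\theta'''+\xi^2\theta'\|=O(\xi^{3/2})$ and $(1-x_1^2)^2=\operatorname{sech}^4(\Lambda s)$. Together these give, in $L^2(\Omega)^2$,
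\[
u=(g\,\theta',0)+O(\xi^{-1/2}),\qquad\sqrt\beta\,(-\nu\Delta\pm w\cdot\nabla)u=\big((\pm g'+Vg)\,\theta',0\big)+O(\xi^{-1/2}).
\]

Now let $g\in C_c^\infty(\R)^N$, and let $u_\nu$ be the sum of the corresponding fields. Since $\mathbb Pu_\nu=u_\nu$, we obtain $u_\nu-J_\nu g\to0$ and $\|J_\nu g\|\to\|g\|$. We also obtain $F_{\Lambda,\nu}u_\nu-J_\nu F_\Lambda g\to0$, and likewise for the adjoints. Hence \eqref{eq:resolvent} holds on $(A+1)C_c^\infty(\R)^N$. This set is dense, because $C_c^\infty(\R)^N$ is a core for $F_\Lambda$ and $F_\Lambda^*$. Thus $\liminf_\nu\varrho(F_{\Lambda,\nu})\ge\varrho(F_\Lambda)$.

\emph{Step 3: $\Lambda\to\infty$.} The $i$th component of $(F_\Lambda+z)^{-1}$ has the kernel
\[
e^{-z(s-s')}\exp\Big(-\int_{s'}^sV_i\Big),\qquad s'<s.
\]
The function $V_i$ has integral $\log(1/c_i)$ and concentrates at $0$. The second factor therefore tends to $c_i$ if $s'<0<s$, and to $1$ if $s$ and $s'$ have the same sign. The limit is the resolvent kernel of $F_{c_i}$ from Section~\ref{sec:junction}. By dominated convergence, the resolvents and their adjoints converge strongly. With $F_\infty=\bigoplus_iF_{c_i}$, we get $\liminf_\Lambda\varrho(F_\Lambda)\ge\varrho(F_\infty)$.

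\emph{Step 4: the junction.} Giving the summands the weights $\mu_i$ is a unitary equivalence and does not change $\varrho(F_\infty)$. Let $b=\phi^-$ at every node, and let $y=(v,\lambda)=S(F_\infty)b$ have a finite residual. The kernel of each power of a resolvent depends on $c$ only through one factor $c$, which is present exactly when $s$ and $s'$ have opposite signs. Hence $y$ is a polynomial in $c$ of degree at most $k$ with coefficients in $L^2$. It is even in $c$ for $s<0$ and odd for $s>0$.

At the $N>k+1$ nodes, $y$ lies in $H^1(\R\setminus\{0\})^{2n}$. By interpolation, so do its coefficients. The conditions $v(0+)=c\,v(0-)$ and $\lambda(0-)=c\,\lambda(0+)$ hold at all nodes and relate polynomials of degree at most $k+1$, so they hold identically. Therefore the even polynomial $p=\ip{v(0-)}{\eta}$ and the odd polynomial $q=\ip{\lambda(0+)}{\zeta}$ have degree at most $k-1$. Lemma~\ref{lem:green}, Bessel's inequality, and Lemma~\ref{lem:nodes} give $\varrho(F_\infty)\ge(1-\delta)\rho_k(\sigma)$. The operators $F_{\Lambda,\nu,h}$ do not depend on $\delta$, so we may let $\delta\to0$.
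\end{proof}

\section{Conclusion}\label{sec:conclusion}
For linear-span methods based on exact shifted solves, we determined the optimal worst-case residual of the all-at-once control system after any number of rounds, over all accretive spatial operators. It depends on the time discretization only through $\sigma$, and neither unlimited parallelism nor a bounded number of additional products improves it. For bounded schemes, a smooth two-vortex flow comes arbitrarily close to this worst case.

These results count rounds in exact arithmetic and make no claim about runtime. For $\mathcal A$, the optimal method uses dense matrices in time, and its solves include the divergence constraint. The lower bounds do not cover monolithic multigrid or solves with a modified viscosity or wind. Theorem~\ref{thm:flow} requires $\sqrt\beta\,\|\nabla w\|_\infty$ to be large, and we have not shown that it survives additional matrix--vector products. The optimal rate for winds with a prescribed bound on $\sqrt\beta\,\|\nabla w\|_\infty$ remains open.

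\begin{thebibliography}{99}
\bibitem{WZ} S.-L. Wu and T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), 88.
\bibitem{BSM} A. Bouillon, G. Samaey, and K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control, \emph{SIAM J. Sci. Comput.} 46 (2024), A2298--A2323.
\bibitem{Garai} G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control, arXiv:2612.17431 (2026).
\bibitem{HP} B. Heinzelreiter and J. W. Pearson, Diagonalization-based parallel-in-time preconditioners for instationary fluid flow control problems, arXiv:2405.18964 (2024).
\bibitem{KSZ} W. Krendl, V. Simoncini, and W. Zulehner, Efficient preconditioning for an optimal control problem with the time-periodic Stokes equations, in \emph{Numerical Mathematics and Advanced Applications, ENUMATH 2013}, Springer, 2015.
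\bibitem{PW12} J. W. Pearson and A. J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, \emph{Numer. Linear Algebra Appl.} 19 (2012), 816--829.
\bibitem{PW13} J. W. Pearson and A. J. Wathen, Fast iterative solvers for convection-diffusion control problems, \emph{Electron. Trans. Numer. Anal.} 40 (2013), 294--310.
\bibitem{Ax} O. Axelsson, Preconditioning of two-by-two block matrix systems with square matrix blocks, with applications, \emph{Appl. Math.} 62 (2017), 537--559.
\bibitem{BL} Z.-Z. Bai and K.-Y. Lu, Optimal rotated block-diagonal preconditioning for discretized optimal control problems constrained with fractional time-dependent diffusive equations, \emph{Appl. Numer. Math.} 163 (2021), 126--146.
\bibitem{LW} X.-L. Lin and S.-L. Wu, A parallel-in-time preconditioner for Crank--Nicolson discretization of a parabolic optimal control problem, \emph{J. Comput. Appl. Math.} 451 (2024), 116106.
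\bibitem{HFL} S. Y. Hon, P. Y. Fung, and X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems, \emph{SIAM J. Matrix Anal. Appl.} 47 (2026), 214--243.
\bibitem{GM} K. Glover and D. McFarlane, Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty, \emph{IEEE Trans. Automat. Control} 34 (1989), 821--830.
\bibitem{FR} R. Freund and S. Ruscheweyh, On a class of Chebyshev approximation problems which arise in connection with a conjugate gradient type algorithm, \emph{Numer. Math.} 48 (1986), 525--542.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{AS} Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, in \emph{Advances in Neural Information Processing Systems} 28, 2015.
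\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, in \emph{Proceedings of the 34th International Conference on Machine Learning}, 2017.
\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.
\bibitem{BLO} L. Bos, N. Levenberg, and J. Ortega-Cerd\`a, Optimal polynomial prediction measures and extremal polynomial growth, arXiv:1912.12462.
\bibitem{GR} V. Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.
\end{thebibliography}

\end{document}
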